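\documentclass{article}
\usepackage{amssymb,amsmath}
\usepackage{a4wide}
\usepackage{theorem,latexsym}
\usepackage[round]{natbib}

\newcommand\BE{\mathbb{E}}
\newcommand\BR{\mathbb{R}}
\newcommand\CP{\mathcal{P}}
\newcommand\CN{\mathcal{N}}
\def\Var{\mathop{\rm Var}\nolimits}
\def\tr{\mathop{\rm tr}\nolimits}
\newcommand\cqfd{\hfill$\square$\medskip}
\numberwithin{equation}{section}

\newtheorem{Theo}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Prop}{Proposition}[section]
\newtheorem{Cor}{Corollary}[section]
{\theorembodyfont{\rmfamily}\newtheorem{Rem}{Remark}}

\title{Honest confidence bands for the marginal density\\ of linear processes with arbitrary memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}{\bf Abstract}\end{center}

We construct an explicit confidence band for the marginal density of a centred
linear process with smooth innovations. It is asymptotically valid on the whole
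line, uniformly over all filters in a ball of $\ell^2$. Nothing is assumed on
the type of memory, and no pole or memory parameter is estimated. The width
adapts to the unknown dependence. Under short memory it is equivalent to the
Bickel--Rosenblatt width. Under long memory with exponent $\alpha<1/2$, at level
$1-\gamma$, it is of order $n^{-\alpha}/\gamma$ in the cyclical case and
$n^{-\alpha}/\gamma^2$ in the regular case. We prove that both orders are
optimal, in $n$ and in $\gamma$.

\section{Introduction}

\cite{BR} derived simultaneous confidence bands for a density from the kernel
estimator of an independent sample. For a stationary process, the form of such
a band depends on the memory. Under short memory their result persists, see
\cite{LW}. Under regular long memory, that is, with a spectral pole at the
origin, the sample mean can dominate the error, see \cite{HH,HoH,WM,LW}.
\cite{OP} studied a third regime. When the strongest poles lie outside the
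origin, the memory is called cyclical, and the error can be dominated by the
sample variance.

To use any of these results one must know which regime holds, and under long
memory the coefficients must have a prescribed asymptotic form. In this paper
we show that neither is needed.

Let $X_1,\dots,X_n$ be observed from
\begin{equation}\label{lin}
X_t=\sum_{j\ge0}b_j\xi_{t-j},\qquad b_0=1,
\end{equation}
where the $\xi_j$ are independent and identically distributed, with mean zero
and variance $\sigma^2$. Write $f$ for the density of $X_0$, $r$ for the
covariance function, and $\phi$, $\phi_X$ for the characteristic functions of
$\xi_0$, $X_0$. For $s>3$ and $M<\infty$, let $\CP=\CP(s,M)$ be the class of
processes \eqref{lin} such that
\begin{equation}\label{class}
\sum_jb_j^2\le M,\qquad \BE\xi_0^4\le M,\qquad
\int(1+|u|)^3|\phi(u)|\,du\le M,\qquad \int|u|^s|\phi_X(u)|\,du\le M .
\end{equation}
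The last condition is a smoothness assumption on $f$. Since
$|\phi_X|\le|\phi|$, it holds for all filters as soon as it holds for $\phi$.
Thus the class allows infinitely many poles, poles which merge as $n$ grows,
and covariances which decay arbitrarily slowly and irregularly.

Our main example is the model of \cite{OP},
\begin{equation}\label{geg}
X_t=G(B)\xi_t,\qquad
G(z)=g(z)\prod_{|j|\le j_0}\bigl(1-e^{i\lambda_j}z\bigr)^{(\alpha_j-1)/2}.
\end{equation}
Here $B$ is the backshift operator, $0=\lambda_0<\dots<\lambda_{j_0}<\pi$,
$\lambda_{-j}=-\lambda_j$ and $\alpha_{-j}=\alpha_j\in(0,1]$. The function $g$
is analytic in the unit disc, continuous up to the circle and without zeros on
the circle; we normalise it by $g(0)=1$. Put $\alpha=\min_j\alpha_j$. For
$\alpha<\alpha_0/2$ and suitable bandwidths, these authors show that the error
of the kernel estimator, multiplied by $n^\alpha$, converges to $f''$ times a
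combination of Rosenblatt variables. They deduce a band on intervals where
$f''>0$, with a critical value computed from estimates of $\alpha$ and of the
frequencies. Their innovations have four moments and a density with four
bounded integrable derivatives. Then $u^4\phi(u)$ is bounded and square
integrable, and $\phi_X$ decays faster than any power. Hence, for every $s$,
each of their processes belongs to some $\CP(s,M)$.

A band is \emph{honest} over a class if the infimum of its coverage probability
over the class is asymptotically at least $1-\gamma$. Our results are the
following.
\begin{enumerate}
\item One explicit band, depending only on $s$ and $\gamma$, is honest on the
whole line over every $\CP(s,M)$ (Theorem \ref{band}).
\item Its width is the usual width for independent data plus a term of order
$(n^{-1}\sum_{|h|<n}r(h)^2)^{1/2}$. At worst this term carries a factor
$\log\log n$, which disappears if $r(h)=o((\log\log h)^{-2})$.
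\item This term is necessary at every Gaussian linear process with a doubling
spectral density (Theorem \ref{lower}). In the model \eqref{geg} with
$\alpha<s/(2s+1)$, the optimal order of the width is
\[
n^{-\alpha}\gamma^{-1}\quad\text{if }\alpha<\alpha_0,\qquad\qquad
n^{-\alpha}\gamma^{-2}\quad\text{if }\alpha=\alpha_0
\]
(Corollary \ref{cor}). The lower bound holds at Gaussian innovations even if
all poles and exponents are known. Our band attains it without knowing them.
\end{enumerate}
So honest inference distinguishes cyclical from regular memory through the
dependence on the level. Rosenblatt quantiles, which grow like
$\log(1/\gamma)$, give the right order in neither case.

Two negative results make the existence of such a band unexpected. Honest bands
cannot adapt to unknown smoothness without further restrictions
\citep{Low,GN,HN}. Inference on a mean breaks down when the spectrum is left
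unrestricted \citep{Po}. Self-normalisation and subsampling
\citep{Shao,BTZ} avoid the estimation of nuisance parameters, but these works
assume a limit law for a fixed process. In $\CP$ there need not be one.

Several tools come from earlier work. The martingale decomposition of the
kernel estimator is that of \cite{WM}. Lemma \ref{red} is a version, for
arbitrary filters, of the expansions of \cite{HoH}, \cite{GKS} and \cite{OP}.
It is known that centring removes the first term of such expansions, see
\cite{KS}. The sum of all squared sample covariances is, up to a constant, the
integrated squared periodogram, studied under short memory by \cite{DC}.

Section 2 contains an expansion of the kernel estimator which is uniform over
$\CP$. The band is constructed in Section 3, and the lower bounds are proved in
Section 4.

\section{Uniform expansion of the kernel estimator}

In Sections 2 and 3, the constants $c,C>0$ depend only on $s$, $M$ and the
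kernel. The symbols $O_P$ and $o_P$ are uniform over $\CP$, which means that
they hold along every sequence of processes in $\CP$. We write $\|\cdot\|_q$
for the $L^q$ norm of a random variable and $\|\cdot\|_\infty$ for the supremum
norm of a function. By \eqref{class}, $\xi_0$ has a density $p$ with
$\|p\|_\infty,\|p'\|_\infty\le M$. In particular $c\le\sigma^2\le r(0)\le C$.

Let $K$ be a flat-top kernel, as in \cite{PR}. We take its Fourier transform
$\phi_K$ even, infinitely differentiable, with values in $[0,1]$, equal to $1$
on $[-1/2,1/2]$ and to $0$ outside $[-1,1]$. Put $K_m(x)=K(x/m)/m$ and
\[
m=n^{-1/(2s+1)},\qquad a_n^2=\frac{2\log(1/m)}{nm}\int K^2 .
\]
Note that $m^s=(nm)^{-1/2}\asymp a_n/\sqrt{\log n}$. A bar denotes an average
over $t=1,\dots,n$. The kernel estimators of the raw and centred data are
\[
\tilde f_n(x)=\frac1n\sum_{t=1}^nK_m(x-X_t),\qquad
\hat f_n(x)=\tilde f_n(x+\bar X).
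\]

For a sequence $v$ let $|v|_q=(n^{-1}\sum_{|h|<n}|v(h)|^q)^{1/q}$. Define
\[
\rho_n=|r|_2,\qquad \tau_n=|r|_2^{1/2}|r|_4,\qquad
\Delta_n=\overline{X^2}-r(0).
\]
The Cauchy--Schwarz inequality and $|r(h)|\le r(0)$ give
\begin{equation}\label{tau}
n^{-1/2}+\rho_n^{3/2}\le C\tau_n,\qquad \tau_n\le C\rho_n,\qquad
\rho_n\le C,\qquad |r|_3^3\le\tau_n^2 .
\end{equation}
We have $\Var\bar X\le|r|_1$. The usual formula for the variance of the sample
variance of a linear process gives $\Var\Delta_n\le2\rho_n^2+C/n$. Therefore
\begin{equation}\label{mom}
\|\bar X\|_2^2+\|\Delta_n\|_2\le C\rho_n\le C\tau_n^{2/3}.
\end{equation}

\begin{Prop}\label{exp}
Uniformly over $\CP$ and $x\in\BR$,
\begin{equation}\label{exp1}
\Bigl|\hat f_n(x)-f(x)-\tfrac12\hat f_n''(x)\bigl(\Delta_n-\bar X^2\bigr)\Bigr|
\le a_n|\hat f_n(x)|^{1/2}+O_P(\tau_n+m^s).
\end{equation}
Moreover, for $k=0,2$,
\begin{equation}\label{exp2}
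\|\hat f_n^{(k)}-f^{(k)}\|_\infty=O_P\bigl(\tau_n^{1/3}+a_nm^{-2}\bigr).
\end{equation}
\end{Prop}

\noindent\textbf{Proof.}
Let $Y_t=X_t-\xi_t$, with characteristic function $\phi_Y$, and put
\[
V_t=\sum_{1\le j<k}b_jb_k\xi_{t-j}\xi_{t-k},\qquad
E_n(u)=\frac1n\sum_{t=1}^ne^{iuY_t}-\phi_Y(u),
\]
\[
f_n^*(x)=\frac1n\sum_{t=1}^np(x-Y_t),\qquad G_n=K_m\star f_n^*,\qquad
N_n=\tilde f_n-G_n .
\]
We use two lemmas, whose proofs follow this one.

\begin{Lem}\label{red}
For all $u\in\BR$,
$\;\|E_n(u)-\phi_Y(u)(iu\bar Y-u^2\bar V)\|_2\le C(1+|u|)^3\tau_n$.
\end{Lem}

\begin{Lem}\label{mart}
Uniformly in $x$, $\;|N_n(x)|\le a_n|\tilde f_n(x)|^{1/2}+O_P(m^s)$. Moreover
$\|N_n^{(k)}\|_\infty=O_P(a_nm^{-k})$ for $k\le2$.
\end{Lem}

We have $\|\bar X-\bar Y\|_2\le Cn^{-1/2}$. Also
$\|\Delta_n-2\bar V\|_2\le Cn^{-1/2}$, because
\[
X_t^2-r(0)=2V_t+2\xi_tY_t+\sum_jb_j^2(\xi_{t-j}^2-\sigma^2).
\]
Put $y=(1+|u|)\tau_n^{1/3}$. Lemma \ref{red} and \eqref{mom} yield
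\begin{equation}\label{En}
\|E_n(u)\|_2\le\min\{2,C(y+y^2+y^3)\}\le C(1+|u|)\tau_n^{1/3}.
\end{equation}

Let $f_m=K_m\star f$. By \eqref{class} and Fourier inversion,
$\|f_m^{(k)}\|_\infty\le C$ for $k\le3$. For $k\le2$ we have
$\|f_m^{(k)}-f^{(k)}\|_\infty\le Cm^{s-k}$ and
\[
(G_n-f_m)^{(k)}(x)=\frac1{2\pi}\int(-iu)^ke^{-iux}\phi_K(mu)\phi(u)E_n(u)\,du .
\]
By \eqref{En}, $\|(G_n-f_m)^{(k)}\|_\infty=O_P(\tau_n^{1/3})$. Together with
Lemma \ref{mart} and $\bar X=O_P(\tau_n^{1/3})$, this proves \eqref{exp2}.
Inserting Lemma \ref{red} in the same integral gives, in supremum norm,
\[
G_n=f_m-\bar Xf_m'+\tfrac12\Delta_nf_m''+O_P(\tau_n).
\]
Evaluate this at $x+\bar X$ and apply Taylor's formula. Since
$|\bar X|^3+|\bar X\Delta_n|=O_P(\tau_n)$,
\[
\hat f_n(x)-f(x)=N_n(x+\bar X)+\tfrac12f_m''(x)(\Delta_n-\bar X^2)
+O_P(\tau_n+m^s).
\]
By \eqref{mom} and \eqref{exp2}, replacing $f_m''$ with $\hat f_n''$ costs
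$O_P(\tau_n+\tau_n^{2/3}a_nm^{-2})$. Finally
$\tau_n^{2/3}a_nm^{-2}\le\tau_n+a_n^3m^{-6}$, and $a_n^3m^{-6}=o(m^s)$ because
$s>3$. Lemma \ref{mart} now gives \eqref{exp1}. \cqfd

\noindent\textbf{Proof of Lemma \ref{red}.}
Only the first two bounds in \eqref{class} and $\sigma^2\ge c$ are used. Both
sides are continuous in $b\in\ell^2$, so we may assume that finitely many $b_j$
are non-zero. Let $c_j=b_j$ for $j\ge1$ and $c_j=0$ otherwise. Put
\[
\phi_j=\phi(uc_j),\qquad \eta_j(\xi)=e^{iuc_j\xi}-\phi_j,\qquad
\eta_j^0(\xi)=iuc_j\phi_j\xi .
\]
At $\xi=\xi_0$ the last two variables are centred, and
\begin{equation}\label{eta}
\|\eta_j\|_2+\|\eta_j^0\|_2\le C|uc_j|,\qquad
\|\eta_j-\eta_j^0\|_2+\|\eta_j-iuc_j\xi_0\|_2\le Cu^2c_j^2 .
\end{equation}
We shall need
\[
q(h)=\sigma^2\sum_jc_jc_{j+h},\qquad
d(h)=\sum_j|c_jc_{j+h}|(|c_j|+|c_{j+h}|),\qquad
e(h)=\sum_jc_j^2c_{j+h}^2 .
\]
Young's convolution inequality gives $\sum_h(d(h)^2+e(h))\le C$. Since
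$q(h)=r(h)-\sigma^2b_{|h|}$, \eqref{tau} gives $|q|_3^3\le C\tau_n^2$.

Expand the exponential as
\[
e^{iuY_t}=\sum_A\ \prod_{l\in A}\eta_{t-l}(\xi_l)\prod_{l\notin A}\phi_{t-l},
\]
where $A$ runs over the finite subsets of $\mathbb Z$. Terms with different
sets $A$ are orthogonal, even for different $t$. The empty set gives
$\phi_Y(u)$.

\emph{Sets with one or two elements.} If $\eta$ is replaced with $\eta^0$, they
give $iu\phi_Y(u)Y_t$ and $-u^2\phi_Y(u)V_t$ respectively. For any non-negative
sequence $v$,
\[
\sum_l\Bigl(\sum_{t=1}^nv(t-l)\Bigr)^2\le n\Bigl(\sum_jv(j)\Bigr)^2 .
\]
By \eqref{eta} and orthogonality, the replacement error, summed over $t$,
therefore has second moment at most $Cnu^4$ for the singletons. It is at most
$Cnu^6d(h)^2$ for the pairs $\{l,l-h\}$. After division by $n$, the total error
has norm at most $C(1+|u|)^3n^{-1/2}$.

\emph{Larger sets.} Let $H_t$ be the sum over $|A|\ge3$. Fix $h$ and put
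\[
\chi_j=\BE\,\eta_j(\xi_0)\overline{\eta_{j+h}(\xi_0)},\qquad
\pi_j(z)=\phi_j\overline{\phi_{j+h}}+z\chi_j,\qquad
\Gamma(z)=\prod_j\pi_j(z),
\]
where the bar now means conjugation. Then $\BE H_0\overline{H_h}$ is the sum of
the coefficients of $\Gamma$ of degree at least three. By Taylor's formula its
modulus is at most $\sup_{0\le z\le1}|\Gamma'''(z)|/6$, and
\begin{equation}\label{Gam}
\frac{\Gamma'''(z)}6=\sum_{|A|=3}\ \prod_{j\in A}\chi_j\prod_{j\notin A}\pi_j(z).
\end{equation}
We must bound this sum without losing the cancellations in $q(h)$.

Fix $z\in[0,1]$ and let $\delta_j=|u|(|c_j|+|c_{j+h}|)$. The number $\pi_j$ is
a convex combination of $\phi_j\overline{\phi_{j+h}}$ and
$\phi(u(c_j-c_{j+h}))$. Thus $|\pi_j|\le1$ and $|1-\pi_j|\le C\delta_j$. By
\eqref{eta},
\[
|\chi_j|\le Cu^2|c_jc_{j+h}|,\qquad
|\chi_j-\sigma^2u^2c_jc_{j+h}|\le Cu^2|c_jc_{j+h}|\,\delta_j .
\]
Let $S=\{j:|\pi_j|\ge1/2\}$. Outside $S$ we have $\delta_j\ge c$, so
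$\sum_{j\notin S}u^2|c_jc_{j+h}|\le C|u|^3d(h)$. With
$y=u^2|q(h)|+|u|^3d(h)+u^2e(h)^{1/2}$, it follows that
\[
\sum_{j\notin S}|\chi_j|\le Cy,\qquad
\Bigl|\sum_{j\in S}\frac{\chi_j}{\pi_j}\Bigr|\le Cy,\qquad
\sum_{j\in S}\Bigl|\frac{\chi_j}{\pi_j}\Bigr|^2\le Cy^2 .
\]
By Newton's identities, the elementary symmetric polynomial of degree $k\le3$
in $(\chi_j/\pi_j)_{j\in S}$ has modulus at most $Cy^k$. In \eqref{Gam}, factor
out $\prod_{j\in S}\pi_j$ and group the terms according to $|A\cap S|$. This
gives $|\Gamma'''(z)|\le Cy^3$. Since also $\|H_t\|_2\le1$,
\[
|\BE H_0\overline{H_h}|\le C\min(1,y)^3
\le C\bigl(u^6|q(h)|^3+u^6d(h)^2+u^4e(h)\bigr).
\]
Summing over $|h|<n$, we obtain
$\|n^{-1}\sum_tH_t\|_2^2\le C(1+|u|)^6\tau_n^2$. \cqfd

\noindent\textbf{Proof of Lemma \ref{mart}.}
Write $\ell=\log n$. The function $f_n^*$ is a probability density, bounded by
$M$ and $M$-Lipschitz, with second moment $\sigma^2+\overline{Y^2}=O_P(1)$. It
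puts mass at least $f_n^*(x)^2/(2M)$ on each side of $x$. Hence
\begin{equation}\label{tail}
\sup_x|x|f_n^*(x)=O_P(1).
\end{equation}

The inequality of \cite{Fr} states that a martingale $N$ with increments
bounded by $b$ and predictable variation $V$ satisfies
$P(|N|\ge y,V\le v)\le2\exp\{-y^2/(2v+2by)\}$. For fixed $x$, $N_n(x)$ is a sum
of martingale differences bounded by $C/(nm)$. Its predictable variation is at
most $(nm)^{-1}(f_n^*(x)+Cm)\int K^2$. So for $v\ge1/\ell$,
$1\le\Lambda\le\sqrt{2s+3}$ and large $n$,
\[
P\bigl(|N_n(x)|\ge\Lambda a_n\sqrt v,\ f_n^*(x)+Cm\le v\bigr)
\le2\exp\Bigl\{-\frac{\Lambda^2\log(1/m)}{1+Ca_n\sqrt\ell}\Bigr\}
\le3m^{\Lambda^2}.
\]
Apply this to all $v\in\ell^{-1}\mathbb Z\cap(0,M+1]$ and all $x$ of the grid
$(m/\ell)\mathbb Z$ with $|x|\le n$. Take $\Lambda=1+\ell^{-1/2}$ if
$|x|\le\ell$, and $\Lambda=\sqrt{2s+3}$ otherwise. The probabilities add up to
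$O(\ell^3m^{2/\sqrt\ell}+\ell^2m)$, which tends to zero. For each $x$ use the
smallest level $v\ge f_n^*(x)+Cm$, and use \eqref{tail} when $|x|>\ell$. We get,
uniformly on these grid points,
\begin{equation}\label{grid}
|N_n(x)|\le a_nf_n^*(x)^{1/2}+O_P(a_n\ell^{-1/2}).
\end{equation}

With probability $1-O(1/n)$ we have $\max_{t\le n}|X_t|\le n/2$. Since
$|K_m(y)|\le C/|y|$, this gives $|\tilde f_n(x)|\le C/n$ for $|x|>n$. By
\eqref{tail}, $\sup_{|x|>n}|G_n(x)|=O_P(1/n)$. So \eqref{grid} holds on the
whole grid.

The Fourier transform of $N_n$ is supported in $[-1/m,1/m]$. Bernstein's
inequality gives $\|N_n^{(k)}\|_\infty\le m^{-k}\|N_n\|_\infty$. Between two
grid points $N_n$ thus varies by at most $\|N_n\|_\infty/\ell$. It follows that
$\|N_n\|_\infty=O_P(a_n)$, and then that \eqref{grid} holds on $\BR$. Finally
$\|\tilde f_n-f_n^*\|_\infty=O_P(a_n+m)=o_P(1/\ell)$, so $f_n^*$ can be
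replaced with $|\tilde f_n|$ in \eqref{grid}. \cqfd

\section{Confidence bands under arbitrary memory}

We use the sample covariances at all lags, without truncation:
\[
\hat r(h)=\frac1n\sum_{t=1}^{n-|h|}X_tX_{t+|h|},\qquad
\hat\rho_n=|\hat r|_2,\qquad \hat\tau_n=|\hat r|_2^{1/2}|\hat r|_4 .
\]
Let $L_n=\log\log n$ and $\bar X_\pi=n^{-1}\sum_{t=1}^n(-1)^tX_t$. For
$\gamma\in(0,1)$ the critical value is
\[
\hat t_n=\begin{cases}
10/\gamma&\text{if }L_n(\bar X^2+\bar X_\pi^2)\le\hat\rho_n,\\
10/\gamma^2&\text{otherwise.}
\end{cases}
\]
The half-width of the band is
\begin{equation}\label{W}
W_n(x)=a_n|\hat f_n(x)|^{1/2}
+\tfrac12|\hat f_n''(x)|\bigl(\hat t_n\hat\rho_n+\bar X^2\bigr)
+L_n(\hat\tau_n+m^s).
\end{equation}

\begin{Theo}\label{band}
Fix $s>3$ and $\gamma\in(0,1)$. For every $M$,
\begin{equation}\label{cover}
\liminf_{n\to\infty}\ \inf_{\CP(s,M)}
P\Bigl\{|f(x)-\hat f_n(x)|\le W_n(x)\ \text{for all }x\in\BR\Bigr\}\ge1-\gamma,
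\end{equation}
and $\|W_n\|_\infty=O_P(a_n+L_n\rho_n)$ uniformly over $\CP(s,M)$. For a fixed
process in $\CP(s,M)$:
\begin{enumerate}
\item if $r(h)=o((\log\log h)^{-2})$, then $\|W_n\|_\infty=O_P(a_n+\rho_n)$;
\item if $\sum_hr(h)^2<\infty$, then $W_n(x)=a_n(f(x)^{1/2}+o_P(1))$ uniformly
in $x$.
\end{enumerate}
\end{Theo}

\begin{Rem}
The quantity $a_nf(x)^{1/2}$ is the first-order half-width of the band of
\cite{BR}. Rejecting a density which leaves the band gives a goodness of fit
test whose asymptotic size over $\CP$ is at most $\gamma$. The band is
conservative, and we make no claim that the constant $10$ is sharp.
\end{Rem}

\noindent\textbf{Proof.}
In general $\hat\rho_n/\rho_n$ does not tend to one. The next lemma, proved
below, takes the place of consistency.

\begin{Lem}\label{self}
The ratios $\hat\rho_n/\rho_n$, $\hat\tau_n/\tau_n$ and their inverses are
$O_P(1)$. Moreover
\begin{equation}\label{self2}
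\limsup_{n\to\infty}\ \sup_{\CP}
P\bigl(|\Delta_n|>\hat t_n\hat\rho_n+m^s\bigr)\le\gamma .
\end{equation}
\end{Lem}

By \eqref{exp2}, $\|\hat f_n\|_\infty+\|\hat f_n''\|_\infty=O_P(1)$. Outside the
event in \eqref{self2}, \eqref{exp1} bounds $|\hat f_n(x)-f(x)|$ by the first
two terms of \eqref{W} plus $O_P(\tau_n+m^s)$. This remainder is
$O_P(\hat\tau_n+m^s)$, and $L_n\to\infty$. This proves \eqref{cover}.

Lemma \ref{self} and \eqref{mom} also give
\begin{equation}\label{Wb}
\|W_n\|_\infty\le O_P(1)\,(a_n+\hat t_n\rho_n+L_n\tau_n),
\end{equation}
where the factor $O_P(1)$ does not involve $\gamma$. The uniform bound follows
from $\tau_n\le C\rho_n$. In case 1, splitting the sum at $|h|=m^{-1/2}$ gives
\[
L_n^4|r|_4^4\le\frac{CL_n^4}{n\sqrt m}
+\rho_n^2L_n^4\sup_{|h|>m^{-1/2}}r(h)^2=o(a_n^2+\rho_n^2).
\]
As $\tau_n^4=\rho_n^2|r|_4^4$, we get $L_n\tau_n=o(a_n+\rho_n)$. In case 2,
$L_n(\rho_n+m^s)=o(a_n)$, and $\|\hat f_n-f\|_\infty=o_P(1)$ by \eqref{exp2}.
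\cqfd

\noindent\textbf{Proof of Lemma \ref{self}.}

\emph{Step 1: reduction to two quadratic forms.}
Let $v$ be $r^2$ or $r^4$. It is non-negative and is a covariance function.
Hence $S_k=\sum_{|h|<k}(k-|h|)v(h)$, the variance of a sum of $k$ consecutive
terms, is non-decreasing and satisfies $S_{2k}\le4S_k$. Also
$S_{2n}\ge S_n+n\sum_{|h|<n}v(h)$. Therefore
\begin{equation}\label{doub}
n\sum_{|h|<n}v(h)\le3S_n\le12n\sum_{|h|\le n/2}v(h).
\end{equation}
Let $R$ be the covariance matrix of $X=(X_1,\dots,X_n)^T$ and $\|\cdot\|_F$ the
Frobenius norm. Taking $v=r^2$, we get $\|R\|_F\le n\rho_n\le\sqrt3\|R\|_F$. Put
\[
D_n=n\Delta_n/\|R\|_F,\qquad U_n=X^TRX/\|R\|_F^2 .
\]
Since $X^TRX=n\sum_{|h|<n}r(h)\hat r(h)\le n^2\rho_n\hat\rho_n$, we have
$n\hat\rho_n\ge U_n\|R\|_F/\sqrt3$. Consequently
\begin{equation}\label{DU}
\hat\rho_n\ge U_n\rho_n/3,\qquad
\{|\Delta_n|>\sqrt3z\hat\rho_n\}\subset\{|D_n|>zU_n\}\quad(z>0).
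\end{equation}

\emph{Step 2: Gaussian innovations.}
In this case $D_n=\sum\beta_i(Z_i^2-1)$ and $U_n=\sum\beta_i^2Z_i^2$. Here the
$Z_i$ are independent standard normal variables and the $\beta_i\in[0,1]$ are
the eigenvalues of $R/\|R\|_F$. Let $\Pi(k)=\prod_i(1+k\beta_i^2)^{-1/2}$, so
that $\BE e^{-kU_n/2}=\Pi(k)$. For $z\ge1$,
\begin{align}
\BE e^{(-D_n-zU_n)/2}
&=\prod_i\bigl[e^{-\beta_i}(1+\beta_i+z\beta_i^2)\bigr]^{-1/2}
\le\Pi\bigl((z+2-e)/e\bigr),\label{ch1}\\
\BE e^{z(D_n-zU_n)/2}
&=\prod_i\bigl[e^{z\beta_i}(1-z\beta_i+z^2\beta_i^2)\bigr]^{-1/2}
\le\Pi(z^2/2).\label{ch2}
\end{align}
We used $e^y\le1+y+(e-2)y^2$ on $[0,1]$, and $e^{-y}\le1-y+y^2/2$ for $y\ge0$.

The matrix $R$ commutes with the matrix $J$ which reverses the order of the
coordinates. Let $\theta_n=\tr(R^2J)/\|R\|_F^2$. On the two eigenspaces of $J$,
the $\beta_i^2$ add up to $(1\pm\theta_n)/2$. Applying
$\prod(1+y_i)\ge1+\sum y_i$ on each of them gives
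\begin{equation}\label{Pi}
\Pi(k)\le\bigl(1+k+k^2(1-\theta_n^2)/4\bigr)^{-1/2},\qquad k\ge0 .
\end{equation}

\emph{Step 3: general innovations.}
Write $X=\Psi\varepsilon$ with $\varepsilon_i=\xi_i/\sigma$, so that
$R=\Psi\Psi^T$. The columns $\Psi_i$ have Euclidean norms satisfying
$|\Psi_i|^2\le r(0)$ and $\sum_i|\Psi_i|^2=nr(0)$. Let $A=\Psi^T\Psi/\|R\|_F$.
Then $\|A\|_F=1$ and
\[
D_n=\varepsilon^TA\varepsilon-\tr A,\qquad U_n=\varepsilon^TA^2\varepsilon .
\]
Whatever the filter, no single innovation has much influence on these forms.
Indeed $\|R\|_F\ge\sqrt n\,r(0)$, so
\[
(A^4)_{ii}\le(A^2)_{ii}=\frac{\Psi_i^TR\Psi_i}{\|R\|_F^2}\le\frac1{\sqrt n},
\qquad\sum_i\bigl((A^2)_{ii}\bigr)^2\le\frac1{\sqrt n},
\qquad\sum_iA_{ii}^2\le\frac C{n\rho_n^2}.
\]
The centred diagonal part of $U_n$ is thus $o_P(1)$. So is that of $D_n$ when
$n\rho_n^2\to\infty$.

For the off-diagonal parts we use the invariance principle of \cite{Ro}. If $Q$
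is symmetric with zero diagonal and $F$ is smooth with bounded derivatives, then
\[
|\BE F(\varepsilon^TQ\varepsilon)-\BE F(Z^TQZ)|
\le C\|F'''\|_\infty\|Q\|_F^2\max_i\bigl((Q^2)_{ii}\bigr)^{1/2}.
\]
(Replace the $\varepsilon_i$ with the $Z_i$ one at a time; the $i$th
replacement costs at most $C\|F'''\|_\infty((Q^2)_{ii})^{3/2}$.)

Consider any sequence of processes in $\CP$. The sequences $D_n$ and $U_n$ are
tight. By the above, $U_n$ has the same limit laws along subsequences as with
Gaussian innovations. By \eqref{Pi}, each limit $U$ satisfies
$\BE e^{-kU/2}\le(1+k)^{-1/2}$, so it has no atom at zero. With \eqref{DU} this
proves $\rho_n=O_P(\hat\rho_n)$.

If $n\rho_n^2\to\infty$, then $\pm D_n-zU_n$ also have the same limit laws as
with Gaussian innovations. By Fatou's lemma the bounds
\eqref{ch1}--\eqref{Pi} pass to these limits. Markov's inequality and the
portmanteau theorem for $[0,\infty)$ then give
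\begin{equation}\label{gen}
\limsup_nP(|\Delta_n|>\sqrt3z\hat\rho_n)
\le\sqrt{\frac e{z+2}}+\sqrt{\frac2{z^2+2}}\le\sqrt{\frac ez}+\frac{\sqrt2}z .
\end{equation}
If in addition $\theta_n\to0$, they give
\begin{equation}\label{cyc}
\limsup_nP(|\Delta_n|>\sqrt3z\hat\rho_n)
\le\frac{2e}{z+2+e}+\frac4{z^2+4}\le\frac{2e}z .
\end{equation}
The bound \eqref{gen} is less than $\gamma$ when $\sqrt3z=10/\gamma^2$. The
bound \eqref{cyc} is less than $\gamma$ when $\sqrt3z=10/\gamma$.

\emph{Step 4: the other ratios.}
We have $\hat r(h)=\varepsilon^TQ_h\varepsilon$ with
$Q_h=n^{-1}\Psi^TT_h\Psi$, where $T_h$ is a symmetrised shift of operator norm
at most one. Thus $\|Q_h\|_F\le\|R\|_F/n\le\rho_n$ and
$|(Q_h)_{ii}|\le|\Psi_i|^2/n$. Split $\hat r-\BE\hat r$ into its off-diagonal
part $r_1$ and its diagonal part $r_2$.

Two applications of Burkholder's inequality give $\|r_1(h)\|_4\le C\rho_n$.
Next, $\BE r_2(h)^2\le C/n$ and
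$\max_h|r_2(h)|\le n^{-1}\sum_i|\Psi_i|^2(\varepsilon_i^2+1)=O_P(1)$. Hence
\[
|\hat r-\BE\hat r|_2=O_P(\rho_n),\qquad
|\hat r-\BE\hat r|_4=O_P(\rho_n+n^{-1/4}).
\]
Now $\BE\hat r(h)=(1-|h|/n)r(h)$ and $\rho_n+n^{-1/4}\le C|r|_4$. So
$\hat\rho_n=O_P(\rho_n)$ and $|\hat r|_4=O_P(|r|_4)$.

Conversely, $\rho_n=O_P(\hat\rho_n)=O_P(|\hat r|_4)$. Also
$n^{-1/4}=O_P(|\hat r|_4)$, because
$\hat r(0)\ge\overline{\xi^2}+2\overline{\xi Y}=\sigma^2+o_P(1)$. The triangle
inequality gives $|\BE\hat r|_4=O_P(|\hat r|_4)$. Finally
$|r|_4\le C|\BE\hat r|_4$ by \eqref{doub} with $v=r^4$. This proves the first
assertion of the lemma.

\emph{Step 5: the role of the frequencies $0$ and $\pi$.}
Let $v_n=\Var\bar X+\Var\bar X_\pi$. We claim that
\begin{equation}\label{theta}
|\theta_n|\le C(v_n/\rho_n)^{1/4}.
\end{equation}
Let $\nu$ be the spectral measure, so that $r(h)=\int e^{ih\lambda}d\nu(\lambda)$,
and put $\kappa(\lambda)=|\sin(n\lambda/2)/(n\sin(\lambda/2))|$. Cut the circle
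into $7n$ equal arcs $I_j$. If $\lambda$ and $\lambda'$ lie in arcs which are
$d$ steps apart, then $\kappa(\lambda-\lambda')\le C/(1+d)$. If $d=0$, then
$\kappa(\lambda-\lambda')\ge1/2$. Since
$\|R\|_F^2=n^2\iint\kappa(\lambda-\lambda')^2d\nu\,d\nu$, we obtain
\begin{equation}\label{arcs}
\rho_n^2\asymp\sum_j\nu(I_j)^2,\qquad
\sup_\lambda\int\kappa(\lambda-\lambda')^{2/3}d\nu(\lambda')\le C\rho_n .
\end{equation}
The second bound follows from the first by the Cauchy--Schwarz inequality.

With $e_\lambda=(e^{it\lambda})_{1\le t\le n}$ we have
$R=\int e_\lambda e_\lambda^*\,d\nu$. As $\nu$ is even,
\[
|\tr(R^2J)|\le4n^2\iint_{[0,\pi]^2}
\kappa(\lambda-\lambda')\kappa(\lambda+\lambda')\,d\nu(\lambda)\,d\nu(\lambda').
\]
If $\lambda+\lambda'\le\pi$, then
$\kappa(\lambda+\lambda')\le\kappa(\lambda)+\kappa(\lambda')$, since $|\sin|$ is
subadditive and increases on $[0,\pi/2]$. Otherwise the same argument applies
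to $\pi-\lambda$ and $\pi-\lambda'$. In both cases
$\kappa(\lambda+\lambda')\le\kappa_*(\lambda)+\kappa_*(\lambda')$, where
$\kappa_*(\lambda)=\max\{\kappa(\lambda),\kappa(\lambda-\pi)\}$. Note that
$\int\kappa_*^2d\nu\le v_n$ and $\kappa\le\kappa^{2/3}$. By \eqref{arcs} and
H\"older's inequality,
\[
|\theta_n|\le\frac C{\rho_n}\int\kappa_*\,d\nu
\le\frac C{\rho_n}\Bigl(\int\kappa_*^2\,d\nu\Bigr)^{1/4}
\Bigl(\int\kappa_*^{2/3}d\nu\Bigr)^{3/4}\le C(v_n/\rho_n)^{1/4}.
\]

\emph{Step 6: proof of \eqref{self2}.}
Take any sequence of processes in $\CP$. Passing to a subsequence, we may assume
that one of three cases holds.
\begin{itemize}
\item $n\rho_n^2$ is bounded. Then $\Delta_n=O_P(n^{-1/2})=o_P(m^s)$.
\item $n\rho_n^2\to\infty$ and $v_n/\rho_n\to0$. Then $\theta_n\to0$ by
\eqref{theta}. Since $\hat t_n\ge10/\gamma$, \eqref{cyc} applies.
\item $n\rho_n^2\to\infty$ and $v_n/\rho_n$ is bounded away from zero. By
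\eqref{gen}, it suffices to show that $P(\hat t_n=10/\gamma^2)\to1$.
\end{itemize}
In the third case suppose that $\Var\bar X\ge v_n/2$. The case of $\bar X_\pi$
is the same, with $(-1)^jb_j$ in place of $b_j$. Write
$n\bar X=\sum_iy_i\xi_i$. Then $\sum y_i^2\to\infty$, because
$\rho_n\ge cn^{-1/2}$, and $\sum(y_i-y_{i-1})^2\le4M$. Hence
\[
\max_iy_i^2\le\sum_i|y_i^2-y_{i-1}^2|\le C\Bigl(\sum_iy_i^2\Bigr)^{1/2}
=o\Bigl(\sum_iy_i^2\Bigr).
\]
As in \citet[Theorem 18.6.5]{IL}, Lindeberg's theorem shows that
$\bar X/(\Var\bar X)^{1/2}$ is asymptotically standard normal. Thus
$\rho_n=O_P(\bar X^2)$, and so $\hat\rho_n=O_P(\bar X^2)$. Since
$L_n\to\infty$, we get $P(\hat t_n=10/\gamma^2)\to1$. \cqfd

\begin{Rem}
Proposition \ref{exp} and Lemma \ref{self} show that
$\|\hat f_n-f\|_\infty/(a_n+\hat\rho_n)$ is $O_P(1)$ uniformly over $\CP$. If
the band is allowed to depend on $M$, the width $O_P(a_n+\rho_n)$ is therefore
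attained for all filters, without the factor $L_n$.
\end{Rem}

\begin{Rem}
As in \cite{OP}, the process is centred. Suppose instead that $\mu+X_t$ is
observed with $\mu$ unknown, and that $\Var(X_1+\dots+X_k)\le Mk$ for all $k$.
This restricts the spectrum only near the origin. Compute the band from the
residuals $X_t-\bar X$ and translate it by the sample mean $\mu+\bar X$. The
resulting band is honest for $f(\cdot-\mu)$.

Indeed $\hat f_n$ is unchanged, and the translation error is $O_P(n^{-1/2})$.
Partial sums have $L^4$ norm $O(\sqrt n)$, so $\hat r$ changes by $O_P(1/n)$ in
the norm $|\cdot|_4$. Also $\bar X^2$ and $\bar X_\pi^2$ change by $O_P(1/n)$.
These changes are absorbed by the last term of \eqref{W}. In the third case of
Step 6, the mean with large variance is now $\bar X_\pi$, and the argument is
the same.
\end{Rem}

\section{Optimal width of the confidence bands}

Fix a Gaussian process \eqref{lin} with spectral measure $d\nu=w\,d\lambda$. We
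assume that $w$ is \emph{doubling}: $\nu(2I)\le C\nu(I)$ for every arc $I$,
where $2I$ has the same centre and twice the length. Constants may now depend
on $w$. Put $\nu_n(\lambda)=\nu([\lambda-1/n,\lambda+1/n])$ and
\[
\omega_n(\gamma)=\rho_n+\frac1\gamma\max_\lambda\nu_n(\lambda)
+\frac{\nu_n(0)+\nu_n(\pi)}{\gamma^2}.
\]

For an even integrable function $v\ge0$, let $P_v$ be the law of the centred
Gaussian process with spectral density $w+v$, and $f_v$ its marginal density.
Since $\log w$ is integrable, the Wold decomposition and the
Kolmogorov--Szeg\H{o} formula show that all the $P_v$ with $\int v\le1$ lie in
one class $\CP(s,M)$.

Let $\CN_\delta$ be the set of functions $v=w\psi$ with $\int v\le\delta$, where
$\psi\ge0$ is an even trigonometric polynomial. By the Fej\'er--Riesz theorem,
$1+\psi$ is the squared modulus of a real polynomial without zeros in the closed
disc. So if $P_0$ is of the form \eqref{geg}, then so is $P_v$ for every
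$v\in\CN_\delta$, with the same poles and exponents.

\begin{Theo}\label{lower}
Let $x^2\ne r(0)$. There exist $c,\delta_0>0$, depending only on $w$ and $x$,
with the following property. Let $0<\gamma\le1/16$ and $0<\delta\le\delta_0$,
and let $J_n$ be closed intervals computed from $X_1,\dots,X_n$.
\begin{enumerate}
\item If $\liminf_n\inf_{v\in\CN_\delta}P_v(f_v(x)\in J_n)\ge1-\gamma$, then,
with $v_0=0$,
\begin{equation}\label{low}
\liminf_{n\to\infty}P_{v_0}\bigl(|J_n|\ge c\,\omega_n(\gamma)\bigr)\ge1/2 .
\end{equation}
\item Assume only that $\liminf_nP(f(x)\in J_n)\ge1-\gamma$ for each fixed
Gaussian process \eqref{lin}. Then \eqref{low} holds for some
$v_0=w\psi_0\in\CN_\delta$, and $\psi_0$ can be required to vanish on any given
finite set.
\end{enumerate}
\end{Theo}

\begin{Rem}
The theorem concerns a single point $x$, so it applies to every band. Part 2
shows that giving up uniformity does not remove the lower bound. Taking for the
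finite set the poles of \eqref{geg}, the bound then holds at a process whose
spectral density is equivalent to $w$ at each pole.
\end{Rem}

\noindent\textbf{Proof.}
Choose $\delta_0\le1$ such that the derivative of
$y\mapsto(2\pi y)^{-1/2}e^{-x^2/(2y)}$ does not vanish on
$[r(0),r(0)+\delta_0]$.

We first record an approximation property. The functions $w\psi$, with $\psi$
as above and vanishing at given points $\lambda_1,\dots,\lambda_k$, are dense in
the even non-negative functions of $L^1$. Indeed $w>0$ almost everywhere, so it
suffices to approximate a continuous even $\psi\ge0$ which vanishes near the
$\pm\lambda_j$. Divide it by $\prod_j(\cos\lambda-\cos\lambda_j)^2$, take
Fej\'er means, and multiply back.

\emph{Step 1: local uniformity.}
In both parts there are $v_0$, $n_0$ and $0<\delta'\le\delta-\int v_0$ such that
\begin{equation}\label{loc}
P_v(f_v(x)\in J_n)\ge1-2\gamma\qquad
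\text{for all }n\ge n_0,\ v\in v_0+\CN_{\delta'} .
\end{equation}
In part 1 this is immediate. For part 2 we use a category argument. The even
functions $v\ge0$ with $\int v\le\delta$ form a complete metric space in $L^1$.
For fixed $n$, the law of the sample is continuous in $v$ for the total
variation distance, and $f_v(x)$ is continuous. As $J_n$ is closed,
$P_v(f_v(x)\in J_n)$ is upper semicontinuous in $v$. Hence the set where it is
at least $1-2\gamma$ for all $n\ge n_0$ is closed. As $n_0$ varies these sets
cover the space, so by Baire's theorem one of them contains a ball. The
approximation property provides a suitable $v_0$ inside this ball, with
$\int v_0<\delta$.

\emph{Step 2: reduction to two laws.}
Let $R$ and $R_0\ge R$ be the covariance matrices of the sample under $P_0$ and
$P_{v_0}$. For an even positive measure $\eta$ of mass $|\eta|$, put
$T_\eta=\int e_\lambda e_\lambda^*d\eta$ and $Q=N(0,R_0+T_\eta)$. Call $\eta$
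\emph{admissible} if, for every event $E$,
\[
Q(E)\le3\gamma\quad\Longrightarrow\quad P_{v_0}(E)\le3/8 .
\]
Let $n\ge n_0$ and let $\eta$ be admissible with $0<|\eta|\le\delta'$. By the
approximation property, $\eta$ is a weak limit of measures $w\psi\,d\lambda$ of
the same mass. So there is $v\in v_0+\CN_{\delta'}$ with $\int(v-v_0)=|\eta|$
for which the law of the sample is within $\gamma$ of $Q$ in total variation.
By \eqref{loc}, $Q(f_v(x)\notin J_n)\le3\gamma$. Hence, with
$P_{v_0}$-probability at least $1-3/8-2\gamma\ge1/2$, the interval $J_n$
contains both $f_v(x)$ and $f_{v_0}(x)$. On this event $|J_n|\ge c|\eta|$.

\emph{Step 3: three admissible measures.}
Let $y_i\ge0$ be the eigenvalues of $R^{-1}T_\eta$. They dominate those of
$R_0^{-1}T_\eta$. The formulas for Gaussian densities and for their
Kullback--Leibler divergence give
\begin{equation}\label{LR}
P_{v_0}(E)\le Q(E)\prod_i(1+y_i)^{1/2},\qquad
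\mathrm{KL}(Q\,\|\,P_{v_0})\le\frac14\sum_iy_i^2 .
\end{equation}
We use the estimate of \cite{MT} for the Christoffel function of a doubling
weight. There is $C_0$ such that, for all $n$, all $\lambda$ and all
trigonometric polynomials $T$ of degree at most $n$,
\[
|T(\lambda)|^2\nu_n(\lambda)\le C_0\int|T|^2d\nu .
\]
Let $p_1,\dots,p_n$ be an orthonormal basis, in $L^2(\nu)$, of the span of
$e^{i\lambda},\dots,e^{in\lambda}$. The estimate implies
\begin{equation}\label{chris}
e_\lambda^*R^{-1}e_\lambda=\sum_j|p_j(\lambda)|^2\le C_0/\nu_n(\lambda).
\end{equation}

(a) Let $N^2=\int\nu_n\,d\nu$ and $d\eta=\zeta\,d\nu$ with
$\zeta=\nu_n/(2N\sqrt{C_0})$. The $y_i$ are the eigenvalues of the matrix
$(\int\zeta p_j\overline{p_k}\,d\nu)_{j,k}$. Bessel's inequality and
\eqref{chris} give
\[
\sum_iy_i^2\le\int\zeta^2\sum_j|p_j|^2\,d\nu\le1/4 .
\]
By \eqref{LR} and Pinsker's inequality, the total variation distance between
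the two laws is at most $32^{-1/2}<3/16$. So $\eta$ is admissible. Its mass is
$N/(2\sqrt{C_0})$, and $N^2\ge\sum_j\nu(I_j)^2\ge c\rho_n^2$ by \eqref{arcs}.

(b) Let $\eta$ have mass $\nu_n(\lambda)/(8C_0\gamma)$, split equally between
$\lambda$ and $-\lambda$. Then $T_\eta$ has rank at most two, and
$y_1+y_2\le1/(8\gamma)$ by \eqref{chris}. The product in \eqref{LR} is at most
$1+(y_1+y_2)/2\le1+1/(16\gamma)$. Since $3\gamma+3/16\le3/8$, $\eta$ is
admissible.

(c) Let $\lambda\in\{0,\pi\}$, and let $\eta$ be the mass
$\nu_n(\lambda)/(256C_0\gamma^2)$ at $\lambda$. Now $T_\eta$ has rank one, and
$y_1\le1/(256\gamma^2)$. The product in \eqref{LR} is again at most
$1+1/(16\gamma)$, so $\eta$ is admissible.

For fixed $\gamma$ the three masses tend to zero, since
$\max_\lambda\nu_n(\lambda)\to0$. Step 2 therefore applies for large $n$. With
the best choice of $\lambda$, the largest of the three masses is at least
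$c\,\omega_n(\gamma)$. This proves \eqref{low}. \cqfd

\begin{Cor}\label{cor}
Consider a process \eqref{geg} in $\CP(s,M)$ with $\alpha<s/(2s+1)$. Put $q=1$
if $\alpha<\alpha_0$, and $q=2$ if $\alpha=\alpha_0$. The band \eqref{W}
satisfies
\[
\sup_{0<\gamma<1}\gamma^q\,\|W_n\|_\infty=O_P(n^{-\alpha}).
\]
If the process is Gaussian, Theorem \ref{lower} applies to it, and
$\omega_n(\gamma)\ge c\,n^{-\alpha}\gamma^{-q}$ with $c$ independent of $n$ and
$\gamma$.
\end{Cor}

\noindent\textbf{Proof.}
The spectral density is comparable to
$\prod_j|e^{i\lambda}-e^{i\lambda_j}|^{\alpha_j-1}$, which is a doubling weight.
We have $\nu_n(\lambda_j)\asymp n^{-\alpha_j}$, and the lower bound follows.

An arc $I_j$ which is $d$ steps from the nearest pole has mass at most
$Cn^{-\alpha}(1+d)^{\alpha-1}$. As $\alpha<1/2$, \eqref{arcs} gives
$\rho_n\asymp n^{-\alpha}$. The condition on $s$ gives $a_n=o(n^{-\alpha})$.

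To bound $\tau_n$ we argue without using the decay of $r$, since $g$ is only
continuous on the circle. The spectral density belongs to $L^k$ for
$k<1/(1-\alpha)$. By the Hausdorff--Young inequality, $r\in\ell^k$ for every
$k>1/\alpha$. Hence $|r|_4=O(n^{-\beta})$ for every $\beta<\min(\alpha,1/4)$.
We can take $\beta>\alpha/2$, and then
$L_n\tau_n=O(L_nn^{-\alpha/2-\beta})=o(n^{-\alpha})$.

By \eqref{Wb}, it remains to check that $\hat t_n=10/\gamma$ with probability
tending to one when $\alpha<\alpha_0$; this event does not depend on $\gamma$.
Integrating the Fej\'er kernel against the spectral density gives
$\Var\bar X=O(n^{-\alpha_0})$ and $\Var\bar X_\pi=O(1/n)$. Thus
$L_n(\bar X^2+\bar X_\pi^2)=o_P(\rho_n)=o_P(\hat\rho_n)$, by Lemma \ref{self}.
\cqfd

\begin{Rem}
The two exponents come from a count of dimensions. A spectral peak at a
frequency in $(0,\pi)$ has two random amplitudes, those of a sine and a cosine.
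It shows less than a fraction $y$ of its variance in the sample with probability
of order $y$. A peak at the origin has one amplitude, and this probability is of
order $\sqrt y$. The count appears as the rank of $T_\eta$ in the lower bound,
and as the two eigenspaces of $J$ in \eqref{Pi}.
\end{Rem}

\begin{Rem}
Variables in the second Wiener chaos have exponential tails. A band calibrated
with Rosenblatt quantiles therefore has width $O(n^{-\alpha}\log(1/\gamma))$.
By Corollary \ref{cor}, for small $\gamma$ it cannot be honest over the model
\eqref{geg}, even with known poles and exponents. This does not contradict
\cite{OP}, whose coverage statement is for a fixed process of that model.
\end{Rem}

\end{document}
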